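\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title{Coupling the Sketch: Gaussian Process Embeddings\\ Beyond the Monte Carlo Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian process embedding uses $k$ realizations of a Gaussian process as coordinates in $\R^k$. Gilbert and O'Neill proved that, for a Lipschitz covariance on a compact subset of $\R^n$, independent realizations reproduce all squared canonical distances with error $O(k^{-1/2})$.

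We show that the realizations can be coupled, without changing the law of any one of them, so that the error is $O(\sqrt n\,k^{-1/2-1/n})$ for $k\ge n$. In the worst case this is optimal, up to an absolute constant, among all maps into $\R^k$. The rate follows from a chaining bound for every continuous Gaussian process in which the coarse scales are deleted and the remaining covering numbers are divided by $k$.

The coupling is built from correlated Brownian motions. It also attains the sharp Johnson--Lindenstrauss dimension, recently established by Jain, with a matrix each of whose rows is exactly Gaussian.
\end{abstract}

\section{Introduction}

The geometry of a high-dimensional data set is often recorded in a positive semidefinite kernel, such as a heat kernel, and one would like to reproduce the associated distance with few Euclidean coordinates. One way to do so is to let $f$ be a Gaussian process whose covariance is the kernel, draw realizations $f_1,\ldots,f_k$, and set
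\begin{equation}\label{eq:embedding}
h^k(x)=\frac1{\sqrt k}(f_1(x),\ldots,f_k(x)).
\end{equation}
Such maps were studied as models of random manifolds in \cite{AKTW,KTA}, and Gilbert and O'Neill \cite{GO} proposed them for embedding data. The target is the canonical metric $D(x,y)=(\E(f(x)-f(y))^2)^{1/2}$ on the parameter set $T$, which for the heat kernel is a diffusion distance. We measure the error of a map $h:T\to\R^k$ by
\[
\cE(h)=\sup_{x,y\in T}\left|\|h(x)-h(y)\|^2-D(x,y)^2\right|.
\]

Write $\Delta$ for the diameter of $(T,D)$ and $\cN(\eps)$ for its covering number at radius $\eps$. The main result of Gilbert and O'Neill \cite[Theorem 2.5]{GO} is that, for a Lipschitz covariance on a compact $T\subset\R^n$ and independent $f_i$,
\begin{equation}\label{eq:GO}
\E\,\cE(h^k)\le\frac{C\Delta}{\sqrt k}\int_0^\Delta\log(\cN(\eps)+1)\,d\eps .
\end{equation}
A stronger estimate comes from the theory of quadratic empirical processes, developed by Gordon \cite{Gordon}, Klartag and Mendelson \cite{KM}, Mendelson, Pajor and Tomczak-Jaegermann \cite{MPT}, and Dirksen \cite{Dirksen}. In terms of Talagrand's functional $\gamma_2=\gamma_2(T,D)$ \cite{Talagrand}, it reads
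\begin{equation}\label{eq:known}
\E\,\cE(h^k)\le C\left(\frac{\Delta\gamma_2}{\sqrt k}+\frac{\gamma_2^2}{k}\right).
\end{equation}
For independent realizations the rate $k^{-1/2}$ cannot be improved, even on a set of two points.

In this paper we keep the formula \eqref{eq:embedding} and the requirement that every $f_i$ have exactly the law of $f$, but we choose the joint law of the $f_i$. We find a coupling, depending on $f$, for which
\begin{equation}\label{eq:new}
\E\,\cE(h^k)\le\frac{Cr}{\sqrt k}\int_0^r\log\left(2+\frac{\cN(\eps)}k\right)d\eps+Ce^{-ck}\Delta^2,
\qquad\text{whenever }\cN(r)\le\lceil k/50\rceil .
\end{equation}
Our main result, Theorem \ref{thm:main}, makes the corresponding improvement to \eqref{eq:known}. It is never worse than \eqref{eq:known}, up to an absolute constant, and it gives error $o(k^{-1/2})$ for every continuous process. Under the hypotheses of \eqref{eq:GO} it gives the rate $\sqrt n\,k^{-1/2-1/n}$, which no method of embedding can beat in the worst case (Theorem \ref{thm:lip}). For comparison, the rate known for pivoted Cholesky approximation of Lipschitz kernels is $k^{-1/n}$ \cite{JTW}.

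The closest earlier work is that of Jain \cite{Jain}. Resolving a conjecture of Larsen and Nelson \cite{LN}, he showed that $N$ points can be mapped linearly into $\R^k$ with relative error $O(\sqrt{\log(2+N/k)/k})$ in squared distances. A bipartite version had been proved by Alon and Klartag \cite{AK}. Jain's map is obtained by repeatedly halving the rank of a matrix, with no control on the law of its coordinates. We obtain the same gain, by a different argument, with exactly Gaussian coordinates and at all scales at once. The multiscale form matters: treating a coarse net exactly and applying \eqref{eq:known} or Jain's theorem to the remainder loses a factor $\sqrt{\log k}$ in the Lipschitz rate.

Couplings with fixed marginals are a familiar means of reducing the variance of random features \cite{Yu,Reid}, and Chewi, Gerber, Rigollet and Turner \cite{CGRT} use coupled Gaussians to balance linear forms. Our forms are quadratic. To control them we borrow from algorithmic discrepancy theory the idea of a random walk with adaptively chosen covariance \cite{Bansal,LM}, which is also behind \cite{Jain}. The new point is that the walk can be steered while each row of the sketching matrix remains a standard Brownian motion.

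Section \ref{sec:continuous} states the main theorem, reduces it to a result on random matrices, and derives the optimal Lipschitz rate and a rate for the heat kernel. Section \ref{sec:discrete} treats finite data and constructs the Brownian coupling. Section \ref{sec:algorithm} assembles the sketching matrix and completes the proof.

\section{Continuous Theory of Coupled Embeddings}\label{sec:continuous}

\subsection{Gaussian Processes and Couplings}

Throughout, $T$ is a compact metric space and $f$ is a zero-mean Gaussian process on $T$ with continuous sample paths and covariance $K$. This includes the setting of \eqref{eq:GO}, since a process with Lipschitz covariance on a compact subset of $\R^n$ has a continuous version. The letters $C,c$ denote positive absolute constants, $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the positive semidefinite order.

A \emph{coupled embedding} is a random map \eqref{eq:embedding} in which each $f_i$ has the law of $f$. It is unbiased: $\E\|h^k(x)-h^k(y)\|^2=D(x,y)^2$. Such embeddings need only be constructed on finite sets.

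\begin{lemma}\label{lem:finite}
If every finite subset of $T$ has a coupled embedding into $\R^k$ with expected error at most $\eps$, then so does $T$.
\end{lemma}

\begin{proof}
Take finite sets $S_1\subset S_2\subset\cdots$ with dense union $S$, and a coupling for each. The marginals are fixed, so the joint laws on any one $S_a$ are tight. A diagonal subsequence and Kolmogorov's extension theorem give a coupling on $S$. The error on $S_a$ is a nonnegative continuous function of the values there, so its expectation is at most $\eps$ in the limit. Each $f_i$ has the law of $f|_S$ and hence extends almost surely to a continuous copy of $f$. Since $D$ is continuous, monotone convergence finishes the proof.
\end{proof}

\subsection{Limitations of Independent Sampling}

Choose $x,y$ with $D(x,y)=\Delta$. For independent realizations, this one pair gives
\[
\E\,\cE(h^k)\ge\Delta^2\,\E|\chi_k^2/k-1|\ge c\Delta^2/\sqrt k .
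\]
A faster rate therefore requires dependence. For a general coupling, keeping only the first coordinate gives the much weaker restriction
\begin{equation}\label{eq:floor}
\E\,\cE(h^k)\ge\Delta^2\,\E(\chi_1^2/k-1)_+\ge e^{-Ck}\Delta^2 .
\end{equation}
Thus an exponentially small term, as in \eqref{eq:new}, is unavoidable.

\subsection{Quantitative Convergence}

Given a partition $\cA_j$ of $T$, let $A_j(x)$ be the cell containing $x$. Diameters are taken with respect to $D$.

\begin{theorem}\label{thm:main}
Let $k\ge1$ and $m=\lceil k/50\rceil$. Let $\cA_0,\cA_1,\ldots$ be partitions of $T$, each refining the previous one, with $|\cA_0|\le m$ and $|\cA_j|\le m2^{2^j}$. Put
\[
\rho=\sup_{x\in T}\diam A_0(x),\qquad \gamma=\sup_{x\in T}\sum_{j\ge0}2^{j/2}\diam A_j(x).
\]
Then there is a coupled embedding $h^k$ such that
\[
\E\,\cE(h^k)\le C\left(\frac{\rho\gamma}{\sqrt k}+\frac{\gamma^2}k+e^{-ck}\Delta^2\right).
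\]
\end{theorem}

Recall that $\gamma_2$ is the infimum of $\gamma$ over the sequences allowed when $m=1$, so the theorem recovers the bound \eqref{eq:known}. One may also intersect such a sequence with any partition into $m$ cells. This keeps $\gamma$ bounded while $\rho\to0$ as $k\to\infty$. Since $\gamma_2<\infty$ by the majorizing measure theorem \cite{Talagrand}, the error is always $o(k^{-1/2})$. In terms of covering numbers we have the following.

\begin{corollary}\label{cor:entropy}
Let $r>0$ satisfy $\cN(r)\le\lceil k/50\rceil$, and put $J=\int_0^r\sqrt{\log(2+\cN(\eps)/k)}\,d\eps$. There is a coupled embedding with
\[
\E\,\cE(h^k)\le C\left(\frac{rJ}{\sqrt k}+\frac{J^2}k+e^{-ck}\Delta^2\right).
\]
In particular, \eqref{eq:new} holds.
\end{corollary}

The proofs rest on one statement about matrices, established in Sections \ref{sec:discrete} and \ref{sec:algorithm}. We say a random matrix has \emph{Gaussian rows} if each row is a standard Gaussian vector; the rows may be dependent. Set $\beta_k(s)=\sqrt{ks}+s$.

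\begin{theorem}[Coupled Sketch]\label{thm:sketch}
Let $V\subset\R^N$ be a subspace of dimension at most $k/50$. Let $(u_\ell)$ be a finite family in $\R^N$, with weights satisfying
\begin{equation}\label{eq:weights}
\Lambda_\ell\ge1,\qquad \sum_\ell e^{-\Lambda_\ell}\le k^2 .
\end{equation}
There are a $k\times N$ matrix $G$ with Gaussian rows, random symmetric matrices $E,E'$ with $G^\top G/k-I=E+E'$, and a random variable $Z\ge1$, such that
\begin{enumerate}
\item $E$ vanishes on $V$, and $E\succeq-I$;
\item $|u_\ell^\top Eu_\ell|\le Z\,k^{-1}\beta_k(\Lambda_\ell)\|u_\ell\|^2$ for every $\ell$;
\item $\E Z\le C$, $\PP(Z>C)\le C/k$, and $\E\|E'\|\le Ce^{-ck}$.
\end{enumerate}
\end{theorem}

A union bound for independent rows would need a constant on the right of \eqref{eq:weights}. The allowance $k^2$ is what divides the covering numbers by $k$. The chaining below is split at $2^j\approx k$, as in \cite{MPT,Dirksen}.

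\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $\gamma<\infty$ and, by Lemma \ref{lem:finite}, that $T$ is finite. Write $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$ with $\Phi:T\to\R^N$. If $G$ has Gaussian rows, then $h^k=G\Phi/\sqrt k$ is a coupled embedding.

Choose a point in every cell, and let $\pi_j(x)$ be the image under $\Phi$ of the point chosen in $A_j(x)$. Let $V$ be the span of the vectors $\pi_0(x)-\pi_0(y)$, so that $\dim V\le m-1\le k/50$. For $x,y\in T$ define
\[
z_j=(\pi_j(x)-\pi_0(x))-(\pi_j(y)-\pi_0(y)),\qquad a_j=z_j-z_{j-1},\qquad b_j=z_j+z_{j-1}.
\]
All cells eventually have diameter zero, so $z_j$ is eventually equal to a vector $z$ congruent to $\Phi(x)-\Phi(y)$ modulo $V$. Also $\|a_j\|\le\diam A_{j-1}(x)+\diam A_{j-1}(y)$. Hence
\begin{equation}\label{eq:links}
z_0=0,\qquad\|z_j\|\le2\rho,\qquad\sum_{j\ge1}2^{j/2}\|a_j\|\le3\gamma .
\end{equation}

Because the partitions are nested, $(a_j,b_j)$ is determined by $(A_j(x),A_j(y))$, and so takes at most $k^22^{2^{j+1}}$ values. Write $\hat a=a/\|a\|$, with $\hat0=0$. For each value with $a_j\ne0$, put the three vectors $\hat a_j$ and $\hat a_j\pm\hat b_j$ in the family $(u_\ell)$, with weight $2^{j+2}$. Condition \eqref{eq:weights} holds since $3\sum_{j\ge1}(2e^{-2})^{2^{j+1}}<1$. Apply Theorem \ref{thm:sketch}. As $E$ is symmetric and vanishes on $V$,
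\begin{equation}\label{eq:reduce}
\left|\|h^k(x)-h^k(y)\|^2-D(x,y)^2\right|\le|z^\top Ez|+\|E'\|\Delta^2 .
\end{equation}

Let $\eta=\gamma/\sqrt k$ and $w=z_{\lfloor\log_2k\rfloor}$. For $2^j\le k$, polarization gives
\[
|z_j^\top Ez_j-z_{j-1}^\top Ez_{j-1}|=|a_j^\top Eb_j|\le6Z\sqrt{2^j/k}\,\|a_j\|\|b_j\|.
\]
Summing and using \eqref{eq:links}, we find $|w^\top Ew|\le72Z\rho\eta$.

For the other levels we use the seminorm $\|v\|_*=(v^\top(I+E)v)^{1/2}$. If $2^j>k$, then $\|a_j\|_*^2\le7Z(2^j/k)\|a_j\|^2$. Therefore
\[
\|z-w\|_*\le9\sqrt Z\,\eta,\qquad\|z-w\|\le3\eta,\qquad\|w\|_*^2\le4\rho^2+72Z\rho\eta\le CZ(\rho+\eta)^2 .
\]
Since $v^\top Ev=\|v\|_*^2-\|v\|^2$, it follows that
\[
|z^\top Ez-w^\top Ew|\le\|z-w\|_*(2\|w\|_*+\|z-w\|_*)+\|z-w\|(2\|w\|+\|z-w\|)\le CZ(\rho\eta+\eta^2).
\]
Thus $|z^\top Ez|\le CZ(\rho\eta+\eta^2)$ for all $x,y$. Take the supremum and the expectation in \eqref{eq:reduce}.
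\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:entropy}]
It suffices to treat a finite $S\subset T$. For each $i\ge0$ choose a $2^{1-i}r$-net $S_i\subset S$ with $|S_i|\le\cN(2^{-i}r)$. Take $i_*$ so large that $8\cdot2^{-i_*}r$ is less than every nonzero distance in $S$, and compose nearest-point maps $S\to S_{i_*}\to\cdots\to S_0$. The fibres of $S\to S_i$ form nested partitions $\mathcal B_i$, with cells of diameter at most $8\cdot2^{-i}r$.

Let $\cA_0=\mathcal B_0$, so that $\rho\le8r\le CJ$. For $j\ge1$ let $\cA_j=\mathcal B_i$, where $i\le i_*$ is the largest index with $\cN(2^{-i}r)\le m2^{2^j}$. If $i=i_*$, the cells have diameter zero. Otherwise $\cN(\eps)>m2^{2^j}$ for all $\eps\le2^{-i-1}r$. In both cases
\[
\diam A_j(x)\le16\int_0^r\mathbf 1\{\cN(\eps)>m2^{2^j}\}\,d\eps .
\]
Multiplying by $2^{j/2}$ and summing gives $\gamma\le CJ$, and Theorem \ref{thm:main} applies. Finally, if $J'$ is the integral in \eqref{eq:new}, then $J\le CJ'$, and $J^2\le rJ'$ by the Cauchy--Schwarz inequality.
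\end{proof}

\subsection{The Optimal Rate for Lipschitz Covariances}

\begin{theorem}\label{thm:lip}
Let $k\ge n\ge1$ and $L,R>0$. Suppose $T\subset\R^n$ lies in a ball of radius $R$ and $K$ is $L$-Lipschitz in each variable. Then there is a coupled embedding with
\[
\E\,\cE(h^k)\le CLR\sqrt n\,k^{-1/2-1/n}.
\]
Conversely, for each such $k,n,L,R$ there is a process on the ball of radius $R$, satisfying these hypotheses, for which every map $h$ into $\R^k$ has
\[
\cE(h)\ge cLR\sqrt n\,k^{-1/2-1/n}.
\]
\end{theorem}

On this class, \eqref{eq:GO} gives $CLRn/\sqrt k$ and \eqref{eq:known} gives $CLR\sqrt{n/k}$.

For the converse we use a form of the lower bound of Larsen--Nelson \cite{LN} and Alon--Klartag \cite{AK}. We include a proof, along their lines, for the range of parameters needed. It uses \v Sid\'ak's inequality \cite{Sidak}: the standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

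\begin{lemma}\label{lem:hard}
For $1\le n\le k$ there is a set of at most $162^nk$ vectors of norm at most one such that every map from it into $\R^k$ changes some squared distance by more than $\frac1{90}\sqrt{n/k}$.
\end{lemma}

\begin{proof}
Put $s=\lceil40k/n\rceil$, $q=2^ns$ and $\eps=s^{-1/2}/10\ge\frac1{90}\sqrt{n/k}$. Then $80k\le q\le40\cdot2^nk$. Let $\mathbb B$ be the unit ball of $\R^k$. We first show that, for any $w_1,\ldots,w_q\in3\mathbb B$,
\begin{equation}\label{eq:volume}
\operatorname{vol}\{z\in\mathbb B:|\langle z,w_j\rangle|\le\eps\text{ for all }j\}\ge2^{-17k}\operatorname{vol}(3\mathbb B).
\end{equation}
Let $\lambda=\sqrt{2\log(q/k)}\le3\sqrt n$. The set of $g\in[-1,1]^k$ with $|\langle g,w_j\rangle|\le3\lambda$ for all $j$ has Gaussian measure, and hence volume, at least $2^{-k}(1-k/q)^q\ge8^{-k}$. Its dilate by $1/(810\sqrt k)$ lies in the set in \eqref{eq:volume}. Since $\operatorname{vol}(3\mathbb B)\le(13/\sqrt k)^k$ and $8\cdot810\cdot13<2^{17}$, this proves \eqref{eq:volume}.

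Consider the $q\times q$ matrices $M$ whose columns each have $s$ entries equal to $s^{-1/2}$ and all others zero. There are $\binom qs^q\ge2^{40kq}$ of them. To each $M$ associate the set consisting of $0$, the standard basis of $\R^q$ and the columns of $M$. It has at most $2q+1\le162^nk$ elements. Suppose every such set has a map into $\R^k$ with error at most $\eps$. Translating the image of $0$ to the origin, we obtain $x_i,y_j\in2\mathbb B$ with $|\langle x_i,y_j\rangle-M_{ij}|\le3\eps/2$.

Let $\mathcal U_M$ be the set of $(x',y')\in(3\mathbb B)^{2q}$ with $|\langle x_i',y_j'\rangle-M_{ij}|\le4\eps$ for all $i,j$. Perturb each $x_i$ using \eqref{eq:volume} for the vectors $y_j$, and then each $y_j$ using \eqref{eq:volume} for the perturbed $x_i$. By Fubini's theorem, $\mathcal U_M$ occupies at least a fraction $2^{-34kq}$ of $(3\mathbb B)^{2q}$. These sets are disjoint, because distinct matrices differ by $10\eps$ in some entry. This contradicts the count of the matrices.
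\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lip}]
By scaling, take $L=R=1$. Then $D(x,y)^2\le2\|x-y\|$, so $\Delta^2\le4$ and, by volume comparison, $\cN(\eps)\le\max\{1,(8/\eps^2)^n\}$. With $m=\lceil k/50\rceil$, choose $r^2=8m^{-1/n}\le400k^{-1/n}$. Then $\cN(rs)\le ms^{-2n}$ for $0<s\le1$, and
\[
J\le r\int_0^1\sqrt{\log(2+s^{-2n})}\,ds\le Cr\sqrt n .
\]
The upper bound follows from Corollary \ref{cor:entropy}, since $n\le k$ and $e^{-ck}\le Ck^{-3/2}$.

For the converse, let $(w_j)$ be the vectors of Lemma \ref{lem:hard} and put $\delta=k^{-1/n}/324$. A maximal $2\delta$-separated subset of the unit ball of $\R^n$ has at least $(2\delta)^{-n}=162^nk$ points. Assign distinct points $p_j$ of this subset to the $w_j$, and define
\[
\Phi(x)=\sqrt\delta\sum_j\left(1-\|x-p_j\|/\delta\right)_+w_j,\qquad f(x)=\langle g,\Phi(x)\rangle,
\]
with $g$ standard Gaussian. At most one summand is nonzero at any point, so $\|\Phi\|\le\sqrt\delta$ and $\Phi$ is $\delta^{-1/2}$-Lipschitz. Hence $K$ is $1$-Lipschitz in each variable. Since $\Phi(p_j)=\sqrt\delta\,w_j$, every $h$ has $\cE(h)\ge\frac\delta{90}\sqrt{n/k}$.
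\end{proof}

\subsection{The Heat Kernel}

For a smooth kernel it is better to spend the subspace $V$ on the leading Karhunen--Lo\`eve modes. No mode is discarded, since each coordinate is still a realization of the whole process.

\begin{proposition}
Let $T$ be a closed $d$-dimensional Riemannian manifold and $K$ its heat kernel at time $t>0$. There are $a,b>0$, depending on $T$ and $t$, such that for every $k$ some coupled embedding satisfies $\E\,\cE(h^k)\le a\exp(-bk^{\min\{1,2/d\}})$.
\end{proposition}

\begin{proof}
Let $\Phi(x)=(e^{-\lambda_it/2}\varphi_i(x))_{i\ge0}$, where $(\lambda_i,\varphi_i)$ are the normalized Laplace eigenpairs, and let $V$ be spanned by the first $\lfloor k/50\rfloor$ coordinates. For a finite $S\subset T$, apply Theorem \ref{thm:sketch}, with no vectors $u_\ell$, in the span of $V$ and $\Phi(S)$. If $z$ is the component of $\Phi(x)-\Phi(y)$ orthogonal to $V$, then \eqref{eq:reduce} holds and $z^\top Ez=\|Gz\|^2/k-\|z\|^2-z^\top E'z$. With $g$ standard Gaussian, the expected error on $S$ is therefore at most
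\[
2\,\E\sup_{x,y\in S}\langle g,z\rangle^2+Ce^{-ck}\Delta^2\le8\Big(\sum_{i\ge\lfloor k/50\rfloor}e^{-\lambda_it/2}\|\varphi_i\|_\infty\Big)^2+Ce^{-ck}\Delta^2 .
\]
Now use Weyl's law $\lambda_i\asymp i^{2/d}$ as $i\to\infty$, the standard bound $\|\varphi_i\|_\infty=O((1+\lambda_i)^{d/4})$, and Lemma \ref{lem:finite}.
\end{proof}

For $d\le2$, the exponential rate is the best possible for a coupled embedding, by \eqref{eq:floor}.

\section{Discrete Theory of Coupled Embeddings}\label{sec:discrete}

On finite data, Theorem \ref{thm:sketch} also controls relative error.

\begin{corollary}\label{cor:JL}
Let $|T|=N$ and $\Lambda=\log(2+N/k)$. There is a coupled embedding such that, with probability at least $1-C/k$,
\[
\left|\|h^k(x)-h^k(y)\|^2-D(x,y)^2\right|\le C\left(\sqrt{\Lambda/k}+\Lambda/k\right)D(x,y)^2\quad\text{for all }x,y\in T.
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:sketch} with $V=0$ to the vectors $\Phi(x)-\Phi(y)$, each with weight $2\Lambda$. By Markov's inequality, $\PP(\|E'\|>k^{-1/2})\le C/k$.
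\end{proof}

Taking $k=\lceil C\eps^{-2}\log(2+\eps^2N)\rceil$ gives relative error $\eps\in(0,1/2)$. This is the dimension in Jain's theorem \cite{Jain}, here attained by a matrix with Gaussian rows.

The rest of this section proves the central case of Theorem \ref{thm:sketch}, in which the vectors $u_\ell$ do not concentrate in any one direction. Write $P_\ell=u_\ell u_\ell^\top$.

\begin{proposition}\label{prop:spread}
Let $(u_\ell)$ be a finite family in the unit ball of $\R^N$, with weights satisfying \eqref{eq:weights} and
\begin{equation}\label{eq:spread}
\sum_\ell e^{-\Lambda_\ell}P_\ell\preceq kI .
\end{equation}
There is a $k\times N$ matrix $G$ with Gaussian rows such that
\begin{equation}\label{eq:Z}
Z(G):=\max_\ell\frac{\left|\|Gu_\ell\|^2-k\|u_\ell\|^2\right|}{\beta_k(\Lambda_\ell)}
\end{equation}
satisfies $\E Z(G)\le C$ and $\PP(Z(G)>C)\le C/k$.
\end{proposition}

\subsection{Correlated Brownian Motions}

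Identify a $k\times N$ matrix with the list of its rows, an element of $(\R^N)^k$. An operator $\Sigma$ on this space has $N\times N$ blocks $\Sigma_{ij}$. Let $W$ be a standard Brownian motion in $(\R^N)^k$. We call $G_t=\int_0^t\Sigma_s^{1/2}dW_s$ \emph{admissible} if $\Sigma$ is progressively measurable and
\[
0\preceq\Sigma_s\preceq2I,\qquad(\Sigma_s)_{ii}=I_N\quad(1\le i\le k).
\]
By L\'evy's characterization, each row of an admissible process is a standard Brownian motion, so $G_1$ has Gaussian rows. The bound $\Sigma\preceq2I$ preserves the usual tail estimates.

\begin{lemma}\label{lem:tails}
Let $G_t$ be admissible and $\|u\|\le1$. Then
\begin{equation}\label{eq:fourth}
\PP\Big(\sup_{t\le1}\|G_tu\|_4^4\ge200k\Big)\le4e^{-\sqrt k/2}.
\end{equation}
If $\|u_\ell\|\le1$ and \eqref{eq:weights} holds, then for $s>0$, with probability at least $1-6e^{-s}$,
\begin{equation}\label{eq:union}
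\left|\|G_1u_\ell\|^2-k\|u_\ell\|^2\right|\le8\beta_k(\Lambda_\ell+2\log k+s)\quad\text{for all }\ell .
\end{equation}
In particular, $\E Z(G_1)^2\le C\log^2(2k)$.
\end{lemma}

\begin{proof}
The martingale $Y_t=G_tu$ has covariance rate $\Gamma_t\preceq2I_k$. Following a device of Maurey, put $Y'=\int(2I-\Gamma)^{1/2}dW'$ for an independent Brownian motion $W'$. Then $(Y\pm Y')/\sqrt2$ are both standard Brownian motions, and their sum is $\sqrt2\,Y$. L\'evy's maximal inequality and Gaussian concentration give, for $p\in\{2,4\}$, $b>0$ and $g\sim N(0,I_k)$,
\[
\PP\Big(\sup_{t\le1}\|Y_t\|_p>\sqrt2(\E\|g\|_p+b)\Big)\le4e^{-b^2/2}.
\]
Taking $p=4$ and $b=(3k)^{1/4}\ge\E\|g\|_4$ proves \eqref{eq:fourth}.

The diagonal entries of $\Gamma_t$ equal $\|u\|^2$, so $X_t=\|Y_t\|^2-kt\|u\|^2=2\int_0^t\langle Y,dY\rangle$ is a martingale with $[X]_1\le8\sup_{t\le1}\|Y_t\|^2$. By the case $p=2$, we have $[X]_1\le v:=16(\sqrt k+\sqrt{2s})^2$ outside an event of probability $4e^{-s}$. The exponential martingale inequality gives $\PP(|X_1|>\sqrt{2sv},\,[X]_1\le v)\le2e^{-s}$. Hence $\PP(|X_1|>8\beta_k(s))\le6e^{-s}$, and a union bound proves \eqref{eq:union}. Since $\beta_k(as)\le a\beta_k(s)$ for $a\ge1$, \eqref{eq:union} implies $Z(G_1)\le8(1+2\log k+s)$. This gives the last claim.
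\end{proof}

The next lemma lets us slow the process in chosen directions while keeping the diagonal blocks fixed. It is a smooth block version of the fact behind Nikolov's vector Koml\'os theorem \cite{Nikolov}; see also \cite{DGLN}.

\begin{lemma}\label{lem:cov}
There is a smooth map $B\mapsto\Sigma(B)$ from the positive definite operators on $(\R^N)^k$ to themselves such that $\Sigma(B)_{ii}=I_N$ for all $i$, and such that $\Sigma(B)\preceq B^{-1}$ whenever $B_{ii}\preceq I_N$ for all $i$.
\end{lemma}

\begin{proof}
Maximize $\log\det\Sigma-\tr(B\Sigma)$ over the positive definite $\Sigma$ with all $\Sigma_{ii}=I_N$. This set is bounded and convex. The objective has negative definite Hessian and tends to $-\infty$ as $\Sigma$ becomes singular. So there is a unique maximizer $\Sigma(B)$, which is smooth in $B$ by the implicit function theorem.

At the maximizer, $\Sigma^{-1}-B$ is block diagonal. The Schur complement formula gives $(\Sigma^{-1})_{ii}\succeq(\Sigma_{ii})^{-1}=I_N$. If every $B_{ii}\preceq I_N$, all the blocks of $\Sigma^{-1}-B$ are thus positive semidefinite, and $\Sigma^{-1}\succeq B$.
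\end{proof}

\subsection{Steering the Sketch}

We place a barrier around each error $\|G_tu_\ell\|^2-kt\|u_\ell\|^2$ and slow that error as it nears its barrier. Lemma \ref{lem:cov} permits this as long as the total demand on each row is small. A matrix supermartingale will show that the demand stays small.

\begin{proof}[Proof of Proposition \ref{prop:spread}]
By Lemma \ref{lem:tails} we may assume that $k$ exceeds a large absolute constant. Put
\[
\kappa=10^{-4},\qquad\cL=\{\ell:\Lambda_\ell\le\kappa\log k\},\qquad\theta_\ell=12\Lambda_\ell .
\]
We will construct an admissible process such that, with probability at least $1-3/k$,
\begin{equation}\label{eq:goal}
\left|\|G_1u_\ell\|^2-k\|u_\ell\|^2\right|\le300\sqrt{k\theta_\ell}\quad\text{for all }\ell\in\cL .
\end{equation}
This suffices. Indeed, \eqref{eq:union} with $s=\log k$ bounds the ratios in \eqref{eq:Z} with $\ell\notin\cL$ by $8(1+3/\kappa)$. Thus $\PP(Z(G_1)>C)\le9/k$, and the Cauchy--Schwarz inequality gives $\E Z(G_1)\le C+Ck^{-1/2}\log(2k)$.

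From now on $\ell$ ranges over $\cL$, which we may assume is nonempty. By \eqref{eq:weights} and \eqref{eq:spread},
\begin{equation}\label{eq:size}
|\cL|\le k^{2+\kappa},\qquad\sum_\ell P_\ell\preceq k^{1+\kappa}I .
\end{equation}
Also $e^{\theta_\ell/10}2^{-\theta_\ell}\le e^{-\theta_\ell/2}\le e^{-\Lambda_\ell}/128$, so that
\begin{equation}\label{eq:initial}
\frac1k\sum_\ell e^{\theta_\ell/10}2^{-\theta_\ell}P_\ell\preceq\frac1{128}I .
\end{equation}

\medskip\noindent\emph{Step 1: The process.} Define the following functions of $(t,G)$:
\[
X_\ell=\|Gu_\ell\|^2-kt\|u_\ell\|^2,\qquad x_\ell=\frac{X_\ell}{300\sqrt{k\theta_\ell}},\qquad\tau_\ell=\frac1{1-x_\ell^2}.
\]
We work in the open set $\mathcal O$ where all $|x_\ell|<1$. Let $y_{i\ell}=(Gu_\ell)_i$, and let $\bar y_{i\ell}$ be the nearest point to $y_{i\ell}$ in $[-\tau_\ell,\tau_\ell]$. Define $v_\ell=(y_{i\ell}u_\ell)_{i\le k}$ and $\bar v_\ell=(\bar y_{i\ell}u_\ell)_{i\le k}$ in $(\R^N)^k$, and set
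\begin{equation}\label{eq:B}
B=\frac12I+\frac1k\sum_\ell(\tau_\ell^2-4)_+\,\bar v_\ell\bar v_\ell^\top+k^{-5/3}\sum_\ell v_\ell v_\ell^\top,
\qquad M=\frac1k\sum_\ell(\tau_\ell/2)^{\theta_\ell}P_\ell .
\end{equation}
The second term of $B$ slows the errors near their barriers. The third limits the correlations between different errors, in the spirit of the spectral independence constraints of Bansal and Jiang \cite{BJ}.

Let $\Omega\subset\mathcal O$ be the open set on which
\[
\text{(a) }\max_\ell\|Gu_\ell\|_4^4<200k,\qquad\text{(b) }\max_\ell\tau_\ell^{\theta_\ell}<k^{1/20},\qquad\text{(c) }\|M\|<\tfrac1{64}.
\]
It contains $(0,0)$ by \eqref{eq:initial}, and its closure lies in $\mathcal O$ by (b). The function $\Sigma(B(t,G))^{1/2}$ is bounded and locally Lipschitz on $\mathcal O$. We may therefore solve
\[
dG_t=\Sigma(B(t,G_t))^{1/2}dW_t,\qquad G_0=0,
\]
up to the exit time $\zeta$ of $(t,G_t)$ from $\Omega$. After $\zeta$, put $dG_t=dW_t$.

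On $\Omega$ we have $y_{i\ell}^2\le15\sqrt k$ and $(\tau_\ell^2-4)_+\bar y_{i\ell}^2\le\tau_\ell^4\mathbf 1\{\tau_\ell>2\}\le16(\tau_\ell/2)^{\theta_\ell}$. Thus, by \eqref{eq:size} and (c),
\[
B_{ii}\preceq\tfrac12I+16M+15k^{\kappa-1/6}I\preceq I .
\]
Lemma \ref{lem:cov} gives $\Sigma\preceq B^{-1}\preceq2I$ before time $\zeta$, so the process is admissible. Since \eqref{eq:goal} holds when $\zeta>1$, it remains to show that $\PP(\zeta\le1)\le3/k$.

\medskip\noindent\emph{Step 2: The speed of the errors.} Let $t<\zeta$. Because $\Sigma_{ii}=I_N$, It\^o's formula gives $dX_\ell=2\langle v_\ell,dG_t\rangle$, with no drift. Whenever $B\succeq UU^\top$, we have $U^\top\Sigma U\preceq U^\top B^{-1}U\preceq I$. Applying this to the terms of \eqref{eq:B} yields
\begin{equation}\label{eq:gram}
(\tau_\ell^2-4)_+\,\bar v_\ell^\top\Sigma\bar v_\ell\le k,\qquad\big(v_\ell^\top\Sigma v_{\ell'}\big)_{\ell,\ell'\in\cL}\preceq k^{5/3}I .
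\end{equation}

Fix $\ell$ and drop it from the notation. By (a), $\bar v^\top\Sigma\bar v\le2\sum_iy_i^2\le30k$. Using this when $\tau^2\le8$ and \eqref{eq:gram} when $\tau^2>8$, we get $\bar v^\top\Sigma\bar v\le240k/\tau^2$. Next, $|y_i-\bar y_i|\le y_i^2/(4\tau)$, so (a) gives $\|v-\bar v\|^2\le13k/\tau^2$. Therefore
\[
v^\top\Sigma v\le2\bar v^\top\Sigma\bar v+4\|v-\bar v\|^2\le\frac{600k}{\tau^2},
\qquad\frac{d[x]}{dt}=\frac{4v^\top\Sigma v}{300^2k\theta}\le\frac1{30\,\theta\tau^2}.
\]
For $a\ge3$, the function $x\mapsto\tau^a$ has derivative $2ax\tau^{a+1}$ and second derivative at most $6a^2\tau^{a+2}$. Hence
\begin{equation}\label{eq:ito}
d(\tau^a)=2ax\tau^{a+1}dx+b_t\,dt,\qquad b_t\le\frac{a^2}{10\,\theta}\,\tau^a .
\end{equation}

\medskip\noindent\emph{Step 3: Exit through (a) or (b).} By \eqref{eq:fourth}, the probability that $\zeta\le1$ and (a) fails at $\zeta$ is at most $4k^3e^{-\sqrt k/2}\le1/k$.

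By \eqref{eq:ito} with $a=100\theta_\ell$, the process $e^{-1000\theta_\ell t}\tau_\ell^{100\theta_\ell}$, stopped at $\zeta$, is a nonnegative supermartingale starting at $1$. The probability that $\zeta\le1$ and (b) fails at $\zeta$ is therefore at most
\[
\sum_\ell k^{-5}e^{1000\theta_\ell}\le k^{2+\kappa}k^{-5}k^{12000\kappa}\le1/k .
\]

\medskip\noindent\emph{Step 4: Exit through (c).} For $t\le\zeta\wedge1$ let $\psi_\ell=e^{\theta_\ell(1-t)/10}(\tau_\ell/2)^{\theta_\ell}$. By \eqref{eq:ito} with $a=\theta_\ell$, this process has nonpositive drift and martingale part $\int\alpha_\ell\,dX_\ell$, where by (b)
\[
|\alpha_\ell|\le\frac{2\theta_\ell e^{-\theta_\ell/2}\tau_\ell^{\theta_\ell+1}}{300\sqrt{k\theta_\ell}}\le k^{-1/2}\tau_\ell^{2\theta_\ell}\le k^{-2/5}.
\]
Since each $P_\ell\succeq0$, it follows from \eqref{eq:initial} that, for $t\le\zeta\wedge1$,
\begin{equation}\label{eq:M}
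M_t\preceq\frac1k\sum_\ell\psi_\ell P_\ell\preceq\frac1{128}I+\Xi_t,\qquad\Xi_t:=\frac1k\sum_\ell P_\ell\int_0^{t\wedge\zeta}\alpha_\ell\,dX_\ell .
\end{equation}
Write $d\Xi=\sum_\nu H_\nu\,dW_\nu$, where the $W_\nu$ are the scalar coordinates of $W$. For a unit vector $z$ and $t<\zeta\wedge1$, \eqref{eq:gram} and \eqref{eq:size} give
\begin{align*}
z^\top\Big(\sum_\nu H_\nu^2\Big)z&=\frac4{k^2}\sum_{\ell,\ell'}(v_\ell^\top\Sigma v_{\ell'})\langle\alpha_\ell P_\ell z,\alpha_{\ell'}P_{\ell'}z\rangle\\
&\le4k^{-1/3}\sum_\ell\alpha_\ell^2\|P_\ell z\|^2\le4k^{\kappa-2/15}\le k^{-1/10}=:\sigma^2 .
\end{align*}

We finish with the trace exponential argument used for matrix martingales \cite{Tropp}. Regard $\Xi_t$ as an operator on the span of the $u_\ell$, $\ell\in\cL$, which has dimension at most $k^3$. For symmetric $A$ and $H$,
\[
\frac{d^2}{ds^2}\Big|_{s=0}\tr e^{A+sH}\le\tr(e^AH^2),
\]
as one sees by diagonalizing $A$ and using $(e^a-e^b)/(a-b)\le(e^a+e^b)/2$. By It\^o's formula, $e^{-\lambda^2\sigma^2t/2}\tr e^{\lambda\Xi_t}$ is a nonnegative supermartingale on $[0,1]$. Taking $\lambda=1/(128\sigma^2)$ gives
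\[
\PP\Big(\sup_{t\le1}\lambda_{\max}(\Xi_t)\ge\tfrac1{128}\Big)\le k^3\exp\Big(-\frac{k^{1/10}}{2\cdot128^2}\Big)\le\frac1k .
\]
By \eqref{eq:M}, this bounds the probability that $\zeta\le1$ and (c) fails at $\zeta$. Together with Step 3, it shows that $\PP(\zeta\le1)\le3/k$.
\end{proof}

\section{Algorithm}\label{sec:algorithm}

It remains to remove the assumption \eqref{eq:spread} and to accommodate $V$. We do both by splitting off a subspace and treating it almost exactly, much as in deflated trace estimation \cite{MMMW}. Here the splitting must also preserve the law of each row.

\subsection{Sketching a Subspace}

We use two known facts. The first is due to Wang and Wang \cite{WW}: if a distribution has a monotone density on $[0,b]$ and its mean lies in $[b/k,\,b-b/k]$, then there are $k$ random variables with this distribution whose sum is constant. The second is a case of the Schur--Horn theorem \cite{Horn}: any $k$ numbers in $[0,1]$ with integer sum $p$ form the diagonal of a real orthogonal projection of rank $p$.

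\begin{lemma}\label{lem:subspace}
For $1\le q\le k/4$ there is a $k\times2q$ matrix $U$ with Gaussian rows such that $\E\|U^\top U/k-I\|\le Ce^{-ck}$.
\end{lemma}

\begin{proof}
We may assume $k$ is large. The law $\chi_2^2$ is exponential with mean $2$. Conditioned on $[0,k]$, it has a decreasing density and mean $2\mu$, where $0\le1-\mu\le Ce^{-ck}$. With probability $1-e^{-k/2}$, draw $k$ variables with this conditional law and sum $2\mu k$. Otherwise draw $k$ variables from $\chi_2^2$ conditioned on $(k,\infty)$. Each coordinate of the resulting vector is $\chi_2^2$. Adding $q$ independent copies gives $(s_1,\ldots,s_k)$ with each $s_i\sim\chi_{2q}^2$. Since $2q\le k/2$, the event
\[
\sum_is_i=2q\mu k,\qquad\max_is_i\le\mu k
\]
has probability at least $1-Ce^{-ck}$.

On this event, apply the Schur--Horn theorem to the numbers $s_i/(\mu k)$. It gives a $k\times2q$ matrix $U_0$, which we choose measurably, with squared row norms $s_i$ and $U_0^\top U_0=\mu kI$. Off the event, let $U_0$ have rows $\sqrt{s_i}\,e_1$. Put $U=U_0O$, with $O$ an independent Haar orthogonal matrix. Each row of $U$ is rotation invariant with squared norm $\chi_{2q}^2$, and so is standard Gaussian. The norm $\|U^\top U/k-I\|$ equals $1-\mu$ on the event. It is always at most $1+\sum_is_i/k$, whose $L^2$ norm is at most $Ck$. The Cauchy--Schwarz inequality completes the proof.
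\end{proof}

\subsection{The Coupled Sketching Algorithm}

Algorithm \ref{alg} combines the two constructions. Cross terms cancel through antithetic pairs of rows, and triples are included so that $k$ may be odd.

\begin{algorithm}[ht]
\caption{Coupled Sketching Matrix}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $k\ge50$, and $V$, unit vectors $u_\ell$ and weights $\Lambda_\ell$ as in Theorem \ref{thm:sketch}.
\STATE Let $F$ be the span of $V$ and the eigenvectors of $\sum_\ell e^{-\Lambda_\ell}P_\ell$ with eigenvalue greater than $50k$. Let $\Pi$ be the orthogonal projection onto $F^\perp$.
\STATE Write $k=2k_2+3k_3$ with integers $k_2,k_3\ge k/6$.
\FOR{$p=2,3$}
\STATE Draw $Q_p:F^\perp\to\R^{k_p}$ from Proposition \ref{prop:spread}, for the vectors $\Pi u_\ell$ and weights $\Lambda_\ell+6$.
\STATE Independently draw $U_p:F\oplus F\to\R^{k_p}$ from Lemma \ref{lem:subspace} (take $U_p=0$ if $F=0$).
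\STATE For $j=1,\ldots,p$, define $J_{p,j}z=(\cos(2\pi j/p)z,\,\sin(2\pi j/p)z)$ on $F$, and set
\[
G_{p,j}=U_pJ_{p,j}(I-\Pi)+Q_p\Pi .
\]
\ENDFOR
\STATE \textbf{Return} the $k\times N$ matrix $G$ obtained by stacking the five blocks $G_{p,j}$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:sketch}]
We may discard zero vectors and normalize the others. If $k<50$, then $V=0$, and independent rows with $E'=0$ suffice by Lemma \ref{lem:tails}. Suppose $k\ge50$.

We first check that Algorithm \ref{alg} can be carried out. Choosing $k_3$ within $1$ of $k/5$, with the parity of $k$, gives $k_2,k_3\ge k/5-3/2\ge k/6$. The matrix $\sum_\ell e^{-\Lambda_\ell}P_\ell$ has trace at most $k^2$, so at most $k/50$ of its eigenvalues exceed $50k$. Hence $\dim F\le k/25\le k_p/4$, as Lemma \ref{lem:subspace} requires. Proposition \ref{prop:spread} applies because
\[
\sum_\ell e^{-\Lambda_\ell-6}\le e^{-6}k^2\le k_p^2,\qquad\sum_\ell e^{-\Lambda_\ell-6}\,\Pi P_\ell\Pi\preceq50e^{-6}kI\preceq k_pI .
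\]

Each $J_{p,j}$ is an isometry and $U_p$ is independent of $Q_p$, so $G$ has Gaussian rows. Since $\sum_{j=1}^pJ_{p,j}=0$, the terms of $G^\top G$ involving both $U_p$ and $Q_p$ cancel. Thus $G^\top G/k-I=E+E'$, where
\[
E=\frac1k\sum_{p=2,3}p\,\Pi(Q_p^\top Q_p-k_pI)\Pi,\qquad
E'=\frac1k\sum_{p,j}(I-\Pi)J_{p,j}^\top(U_p^\top U_p-k_pI)J_{p,j}(I-\Pi).
\]
The matrix $E$ vanishes on $F\supset V$ and satisfies $E\succeq-\Pi$. Lemma \ref{lem:subspace} gives $\E\|E'\|\le Ce^{-ck}$. Finally, let $Z_p$ be the variable \eqref{eq:Z} associated with $Q_p$. Since $\beta_{k_p}(\Lambda_\ell+6)\le7\beta_k(\Lambda_\ell)$, the remaining assertions hold with $Z=1+14Z_2+21Z_3$.
\end{proof}

The construction runs in continuous time and its absolute constants are large. We have not analyzed a time discretization, and we make no claim about its cost in practice.

\end{document}
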